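# Approximate Empirical Mutual Information in Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Feature selection and the learning of tree models start from the empirical mutual information between pairs of attributes. For a table with $h$ attributes, $N$ records and unrestricted support sizes, the best worst-case bound we know of for obtaining all these scores, even within a constant factor, is the $O(h^2N)$ cost of scanning every pair. Sampling stops helping when supports are large or scores are small.

We show that $\tilde O(\epsilon^{-2})$ matrix products give all scores within a factor $1\pm\epsilon$, however large the supports and however small the scores. On an $n\times n$ table with constant $\epsilon$, this answers approximate top-$k$ and filtering queries for every target, and finds an approximate Chow–Liu tree, in time $n^{\omega+o(1)}$. Two lower bounds complete the picture. Approximate filtering is as hard as matrix multiplication, even on binary tables. The exact problems need time $n^{3-o(1)}$ under the Strong Exponential Time Hypothesis (SETH). Over acyclic joins we obtain a near-linear approximation scheme, while exact computation needs essentially quadratic time under SETH.

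**KEYWORDS:** Empirical Mutual Information; Sketching; Fine-Grained Complexity

## 1 INTRODUCTION

Given two attributes $\alpha$ and $\beta$ of a table, their *empirical mutual information* $I(\alpha,\beta)$ is the mutual information between their values in a uniformly random record. Applications usually need it for many pairs. Feature selection uses it to measure redundancy among candidates [25]. The Chow–Liu algorithm [11] builds a maximum spanning tree on all pairwise scores. Database systems compute it over joins [19].

Wang and Ding [29] used sampling to answer top-$k$ and filtering queries on these scores exactly. Chen and Wang [10] allowed a relative error $\epsilon$ and obtained large speedups. Their bounds grow as the scores shrink and treat support sizes as constants, and their experiments discard attributes with more than 1000 values. This leaves two basic questions. Can relative error be achieved quickly on *every* table? And is the approximate problem inherently easier than the exact one?

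We answer both questions positively, the second under SETH, for the task of serving all target attributes. The key is an alphabet reduction (Theorem 2). Using only its own value counts, each attribute is replaced by $\tilde O(\epsilon^{-2})$ random attributes with values in $\{-1,0,1\}$. The mutual information of any two original attributes can then be recovered, within $1\pm\epsilon$, from $\tilde O(\epsilon^{-2})$ covariances of their replacements. This number is optimal up to logarithmic factors. Table 1 lists the consequences.

**Table 1: Running times for unrestricted supports and constant $\epsilon$.**

| Problem | Previous | Relative error | Exact, under SETH |
|---|---|---|---|
| All pairs of an $n\times n$ table | $O(n^3)$ | $n^{\omega+o(1)}$ (Thm. 3); as hard as matrix multiplication (Thm. 5) | needs $n^{3-o(1)}$ (Thm. 6) |
| One pair over a join of two size-$n$ relations | $O(n^2)$ | $\tilde O(n)$ (Thm. 4) | needs $n^{2-o(1)}$ (Thm. 7) |

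Here $\omega<2.372$ is the matrix multiplication exponent [3]. A recent preprint gives $\omega\le 9/4$ [23]. Our results are asymptotic: the logarithmic factors are large, and we make no experimental claims.

## 2 PRELIMINARIES

### 2.1 Problem Definition

The table has $N$ records and $h$ attributes, with values in $[1,u]=\{1,\dots,u\}$ and $2\le u\le N$. For attributes $\alpha,\beta$, let $n_a$, $n'_b$ and $n_{ab}$ count the records with $\alpha=a$, with $\beta=b$, and with both. Put $\ell(x)=x\ln x$ and $\ell(0)=0$.

**Definition 1 (Empirical mutual information).**
$$N\cdot I(\alpha,\beta)=\sum_{a,b}\ell(n_{ab})-\sum_a\ell(n_a)-\sum_b\ell(n'_b)+\ell(N).$$

Equivalently, $I(\alpha,\beta)=H(\alpha)-H(\alpha\mid\beta)$, where $H$ is empirical entropy. The *joint support size* $u_{\alpha,\beta}$ is the number of nonzero $n_{ab}$.

**Definition 2 (Approximate queries [10]).** Fix a target attribute, and score every other attribute by its mutual information with the target.

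- An *approximate top-$k$ query* returns the $k$ attributes with the largest estimates. Each of these estimates must be at least $1-\epsilon$ times the true score. The $i$-th returned attribute must score at least $1-\epsilon$ times the $i$-th largest score.
- An *approximate filtering query* with threshold $\eta$ reports every attribute of score at least $(1+\epsilon)\eta$, and none of score below $(1-\epsilon)\eta$.

*Exact* queries return the true top $k$ attributes, or precisely the attributes of score at least $\eta$. A *batch* query asks for the answer for every target. A *Chow–Liu tree* is a spanning tree on the attributes with maximum total mutual information.

**Remark.** Algorithms are randomized and run on a word RAM. The notation $\tilde O$ hides factors polylogarithmic in the size parameters, $1/\epsilon$ and $1/p_f$, where $p_f$ is the failure probability. We write $\mathsf{MM}(h,N)\ge hN+h^2$ for the time to multiply an $h\times N$ matrix by an $N\times h$ matrix over the integers, when the entries lie in $\{-1,0,1\}$.

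### 2.2 Existing Solutions

**Scanning.** Building every contingency table takes $O(h^2N)$ time. With one indicator column per value, all these tables form a single matrix product. That product has $h^2u^2$ entries, so it gives no improvement once $u\ge\sqrt N$.

**Sampling.** The methods of [10, 29] compute scores on $M$ sampled records. Their confidence intervals contain a bias term that becomes small only when $M\gg u^2$ or $M$ is close to $N$. Better estimators gain little here, since entropy estimation on $u^2$ cells needs $\Omega(u^2/\log u)$ independent samples [18, 31]. Small scores are a separate obstacle: changing one record can turn a zero score into a positive one.

## 3 PROPOSED SOLUTION

We first solve an abstract problem: summing a function over the cells of a matrix that is never written down. Section 4 applies the solution to mutual information.

### 3.1 Sums over an Implicit Matrix

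Let $X\in\mathbb R^{u\times u}$, with cells $e=(a,b)$ and Frobenius norm $\|X\|$. A *probe* of $X$ is a number $f^{\top}Xg$ with $f,g\in\{-1,0,1\}^u$.

**Definition 3.** A *gauge* is an even function $G$ with $G(0)=0$ such that, on $(0,\infty)$, $G$ is positive and nondecreasing and $G(x)/x^2$ is nonincreasing. Functions $\gamma_e:\mathbb R\to\mathbb R$ are *$G$-tame at $X$* if, for all cells $e$ and all real $z$,
$$|\gamma_e(X_e)|\le G(X_e),\qquad |\gamma_e((1+z)X_e)-\gamma_e(X_e)|\le G(X_e)\,(|z|+z^2).$$

The two monotonicity conditions imply
$$\min\{1,\,y^2/x^2\}\le G(y)/G(x)\qquad(x\ne0).\tag{1}$$

**Theorem 1.** *One can draw $\tilde O(\epsilon^{-2})$ pairs $(f,g)$, from a distribution depending only on $u,\epsilon,p_f$, with the following property. Fix any $X$ and any functions $\gamma_e$ that are $G$-tame at $X$. Given the probes and the ability to evaluate the $\gamma_e$, a decoder running in time $\tilde O(\epsilon^{-2})$ returns*
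$$\sum_e\gamma_e(X_e)\ \pm\ \epsilon\sum_eG(X_e)$$
*with probability at least $1-p_f$. The pairs are described by a seed of $\tilde O(\epsilon^{-2})$ bits, from which any coordinate is computed in time $\tilde O(1)$.*

Write $c_e=G(X_e)$ and $C=\sum_ec_e$. For vectors, the standard method subsamples coordinates until one of them dominates [17]. A probe can only subsample whole rows and columns, and the right pair of rates differs from cell to cell. We therefore try all pairs of rates and combine the results by inclusion–exclusion.

### 3.2 Unbiased Weights for the Cells

**Detecting a heavy cell.** Call $e$ *heavy* in a matrix $Y$ if $|Y_e|>\|Y\|/6$. At most 36 cells are heavy.

A *sign pair* consists of two independent vectors $\sigma,\tau\in\{\pm1\}^u$, each with 4-wise independent uniform coordinates. For $e=(a,b)$, it turns one probe into the estimate $\xi=\sigma(a)\tau(b)\,\sigma^{\top}Y\tau$. As in [5, 16],
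$$\mathbb E\,\xi=Y_e,\qquad \mathbb E\,\xi^2=\|Y\|^2,\qquad \mathbb E\,\xi^4\le3\,\mathbb E\|Y\tau\|^4\le9\|Y\|^4.\tag{2}$$

Let $L=\lceil c_0\ln(2u/\epsilon)\rceil$ and $q=c_1L$, where $c_0,c_1$ are large integer constants. Draw $q$ independent sign pairs, and let $\xi_e(Y)\in\mathbb R^q$ be the vector of their estimates. For $y\in\mathbb R^q$, let $\operatorname{avg}(y)$ be its mean and $\operatorname{rms}(y)$ its root mean square. Define
$$\kappa(y)=\max\Big\{0,\ 200\,\frac{\operatorname{avg}(y)^2}{\operatorname{rms}(y)^2}-199\Big\}^3,\qquad\kappa(0)=0.$$
This function takes values in $[0,1]$, is invariant under nonzero scaling, and equals 1 on nonzero constant vectors.

**Lemma 1.** *For each fixed $Y$, the following hold together with probability at least $1-32^{-L}$.*

*(i) $\operatorname{rms}(\xi_e(Y))\ge\|Y\|/10$ for all $e$.*

*(ii) $\kappa(\xi_e(Y))=0$ for all $e$ that are not heavy.*

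*(iii) A list computed from $L^{O(1)}$ further nonadaptive probes, in time $L^{O(1)}$, contains every heavy cell.*

**Combining the rates.** Let $S_0=[1,u]$. For $i=1,\dots,L$, obtain $S_i$ by keeping each element of $S_{i-1}$ with probability $1/2$, using a fresh pairwise independent hash function. Draw $T_0\supseteq\dots\supseteq T_L$ independently in the same way. Let $X^{ij}$ be $X$ with all cells outside $S_i\times T_j$ set to zero.

Put $\kappa_e^{ij}=\kappa(\xi_e(X^{ij}))$, using the *same* $q$ sign pairs for all $i,j$. Put $\kappa_e^{ij}=0$ if an index is $-1$. The weights are
$$w_e^{ij}=2^{i+j}\,\mathbf 1[e\in S_i\times T_j]\,\big(\kappa_e^{ij}-\kappa_e^{i-1,j}-\kappa_e^{i,j-1}+\kappa_e^{i-1,j-1}\big).\tag{3}$$

Let $\mathcal E$ be the event that the conclusions of Lemma 1 hold for every $X^{ij}$. The sets are independent of the randomness in that lemma, so $\Pr[\mathcal E]\ge1-8^{-L}$.

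**Lemma 2.** *The weights have three properties.*

*(a) On $\mathcal E$, if $w_e^{ij}\ne0$, then $e$ is heavy in $X^{ij}$ and appears in one of the lists.*

*(b) If $X_e\ne0$, then $\big|\mathbb E[\mathbf 1_{\mathcal E}\sum_{i,j}w_e^{ij}]-1\big|\le10u2^{-L}$.*

*(c) $\mathbb E\big[\mathbf 1_{\mathcal E}\big(\sum_{e,i,j}|w_e^{ij}|\,c_e\big)^2\big]=O(L^4C^2)$.*

Both lemmas are proved in Section 5.

**Main algorithm.** It remains to estimate the entries that receive weight. Let $\hat X_e^{ij}(M)$ be the average of the estimates of $X^{ij}_e$ given by $M$ fresh sign pairs. Set
$$Z_M=\sum_{i,j}\ \sum_{e\text{ listed}}w_e^{ij}\,\gamma_e\big(\hat X_e^{ij}(M)\big).$$
Algorithm 1 combines many cheap runs with a few accurate ones, as in multilevel Monte Carlo [13]. The seed fixes all its probes in advance.

**Algorithm 1: Summation by probes**
```
Run(s):
 1  draw the sets S_i, T_j and the randomness of Lemma 1
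 2  compute the lists, and the weights (3) of all listed cells
 3  probe every X^{ij} with 2^s fresh sign pairs
 4  return Z_1 if s = 0, and Z_{2^s} − Z_{2^(s−1)} otherwise
Main:
 5  for s = 0, …, J:
 6      A_s ← average of ⌈M_0 / 2^s⌉ independent calls to Run(s)
 7  return A_0 + … + A_J
```

*Proof of Theorem 1.* If $C=0$, then $X=0$ and the output is 0. So assume $C>0$. Let $Z_\infty=\sum_{e,i,j}w_e^{ij}\gamma_e(X_e)$, and write $\|Z\|_2=(\mathbb EZ^2)^{1/2}$. By Lemma 2(a,b), $\mathbb E[\mathbf 1_{\mathcal E}Z_\infty]$ is within $10u2^{-L}C\le\epsilon C/4$ of $\sum_e\gamma_e(X_e)$.

Condition on an outcome of Line 1 that lies in $\mathcal E$, and suppose $w_e^{ij}\neq0$. By Lemma 2(a) and (2), the relative error $z=\hat X_e^{ij}(M)/X_e-1$ is an average of $M$ independent centered variables with bounded fourth moments. Hence $\big\||z|+z^2\big\|_2=O(M^{-1/2})$. Apply tameness and Minkowski's inequality under this conditioning, and then Lemma 2(c). For some $B=\Theta(L^2)$ with $B\ge1$, we get
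$$\|\mathbf 1_{\mathcal E}Z_\infty\|_2\le BC,\qquad\|\mathbf 1_{\mathcal E}(Z_M-Z_\infty)\|_2\le BC/\sqrt M.$$

Choose $J=\lceil2\log_2(4B/\epsilon)\rceil$ and $M_0=400(J+1)B^2/\epsilon^2$. For the analysis, multiply the output of each run by its own indicator $\mathbf 1_{\mathcal E}$. There are at most $2M_0+J+1$ runs, so for large $c_0$ this changes the result with probability at most $0.01$.

The expectations now telescope to $\mathbb E[\mathbf 1_{\mathcal E}Z_{2^J}]$, so the total bias is at most $\epsilon C/2$. The output of Run($s$) has second moment at most $9B^2C^22^{-s}$. The total variance is therefore at most $9(J+1)B^2C^2/M_0=9\epsilon^2C^2/400$. By Chebyshev's inequality, Algorithm 1 has error at most $\epsilon C$ with probability at least $0.9$. The median of $O(\log(2/p_f))$ repetitions gives the required confidence.

Run($s$) uses $2^sL^{O(1)}$ probes, operations and random bits. The total is $\tilde O(\epsilon^{-2})$. □

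## 4 EXTENSION TO EMPIRICAL MUTUAL INFORMATION

### 4.1 Alphabet Reduction

The terms of Definition 1 can nearly cancel, so estimating them separately does not give relative error. Instead, put $\mu_{ab}=n_an'_b/N$ and $X_{ab}=n_{ab}-\mu_{ab}$. Since $\sum_eX_e=0$,
$$N\cdot I(\alpha,\beta)=\sum_{e:\,\mu_e>0}\mu_e\,\phi(X_e/\mu_e),\qquad\phi(t)=(1+t)\ln(1+t)-t\ \ge 0.\tag{4}$$

Group the occurring values of each attribute into classes according to the integer part of $\log_2$ of their count. A class of $\alpha$ and a class of $\beta$ form a *block*. There are $O(\log^2N)$ blocks, and within each one $\mu\le\mu_e<4\mu$ for some $\mu>0$.

The derivative of $\phi$ is unbounded at $-1$, so we modify $\phi$ there. Let $\tilde\phi$ equal $\phi$ on $[-1+\frac1{2N},\infty)$, equal 1 on $(-\infty,-1]$, and be linear in between. For the cells of a block, define
$$\gamma_e(x)=\mu_e\tilde\phi(x/\mu_e),\qquad G(x)=\Lambda|x|\ln(1+|x|/\mu),\qquad\Lambda=3(1+\ln 2N).$$

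**Lemma 3.** *Within a block, $G$ is a gauge, the functions $\gamma_e$ are $G$-tame at $X$, and*
$$\gamma_e(X_e)=\mu_e\phi(X_e/\mu_e)\ge G(X_e)/(8\Lambda).$$

The proof is in Section 5.

**Theorem 2.** *For some $m=\tilde O(\epsilon^{-2})$, one can assign to each attribute $\alpha$ random functions $f^\alpha_t,g^\alpha_t:[1,u]\to\{-1,0,1\}$, $t\in[1,m]$, that depend only on a seed and on the value counts of $\alpha$. For any pair $\alpha,\beta$, the empirical covariances*
$$\operatorname{Cov}\big(f_t^\alpha(\alpha),\,g_t^\beta(\beta)\big),\qquad t\in[1,m],$$
*determine $I(\alpha,\beta)$ within a factor $1\pm\epsilon$ with probability at least $1-p_f$. Given the seed and the counts, decoding takes time $\tilde O(\epsilon^{-2})$.*

*Proof.* Apply Theorem 1 to each block, with error parameter $\epsilon/(16\Lambda)$ and with the failure probability divided among the blocks. Set the matrix and the functions $\gamma_e$ to zero outside the block.

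A probe of the block equals $f^{\top}Xg$, where $f$ has been zeroed outside one class of $\alpha$ and $g$ outside one class of $\beta$. Index these vectors by the two class numbers and the probe number. Then $f$ depends only on the seed and the counts of $\alpha$, and $g$ only on the seed and the counts of $\beta$. Moreover, $f^{\top}Xg=N\operatorname{Cov}(f(\alpha),g(\beta))$.

By Lemma 3, each block's part of (4) is estimated with relative error $\epsilon/2$. The parts are nonnegative, so the same holds for their sum.

It remains to check precision. If $I=0$, all probes vanish and the output is exactly 0. Otherwise some $|X_e|\ge1/N$, and Pinsker's inequality gives $I\ge N^{-4}/2$. Rounding each term to $\tilde O(1)$ bits thus adds relative error at most $\epsilon/2$. □

### 4.2 Top-$k$ and Filtering Queries for All Targets

**Algorithm 2: All pairwise scores**
```
 1  count the values of every attribute; draw one seed
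 2  for t = 1, …, m:
 3      F[α, r] ← f_t^α(value of α in record r), for all α, r
 4      F'[r, β] ← g_t^β(value of β in record r), for all β, r
 5      K_t ← F F'/N − (row sums of F)(column sums of F')/N²
 6  for each pair α, β: decode I(α, β) from K_1[α, β], …, K_m[α, β]
```

**Theorem 3.** *For every table, all values $I(\alpha,\beta)$, $H(\alpha,\beta)$ and $u_{\alpha,\beta}$ can be approximated within $1\pm\epsilon$, with probability at least $1-p_f$, in time*
$$\tilde O\big(\epsilon^{-2}\,\mathsf{MM}(h,N)\big).$$
*The same time suffices for batch approximate top-$k$ and filtering queries, and for finding a spanning tree with at least $1-\epsilon$ times the Chow–Liu weight.*

*Proof.* The entries of $K_t$ are the covariances of Theorem 2. Use that theorem with error $\epsilon/2$ and failure probability $p_f/(2h^2)$. The cost is $m$ matrix products and $\tilde O(m(hN+h^2))$ further work.

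Joint entropies follow from $H(\alpha,\beta)=H(\alpha)+H(\beta)-I(\alpha,\beta)$, because $I(\alpha,\beta)\le H(\alpha,\beta)$. For $u_{\alpha,\beta}$, apply Theorem 1 to the matrix $(n_{ab})$ with $G(x)=\gamma_e(x)=\mathbf 1[x\ne0]$. Its probes are again entries of matrix products.

Answer the queries by sorting or thresholding the estimates, and take a maximum spanning tree of the estimates. Correctness follows from
$$\frac{1-\epsilon/2}{1+\epsilon/2}\ge1-\epsilon,\qquad(1+\epsilon)(1-\epsilon/2)\ge1\ge(1-\epsilon)(1+\epsilon/2).\qquad\square$$

Tall tables benefit most. For every $\delta>0$ there is a $c$ such that $\mathsf{MM}(h,N)=O(Nh^{1+\delta})$ whenever $N\ge h^c$ [21]. All $h^2$ scores then cost only $\tilde O(h^\delta\epsilon^{-2})$ times as much as reading the table.

### 4.3 Queries over Joins

**Theorem 4.** *Fix an acyclic natural join query. On relations of total size $n$, the empirical mutual information between any two attributes of the join result can be approximated within $1\pm\epsilon$, with probability at least $1-p_f$, in time $\tilde O(n\epsilon^{-2})$.*

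*Proof.* The join has $N\le n^{O(1)}$ records. Message passing along a join tree computes the value counts of one attribute in time $\tilde O(n)$. It also computes any sum of $f(\alpha)g(\beta)$ over the join in that time [1, 32]. These are the only inputs that Theorem 2 needs. □

## 5 THEORETICAL ANALYSIS

**Proof of Lemma 1.** The case $Y=0$ is trivial, so let $\|Y\|=1$.

(i) By (2) and the Paley–Zygmund inequality, $\Pr[\xi^2\ge1/2]\ge1/36$. By a Chernoff bound, at least $q/50$ coordinates have $\xi^2\ge1/2$, except with probability $e^{-\Omega(q)}$. The root mean square is then at least $1/10$, and it does not depend on $e$.

(ii) Hölder's inequality and (2) give $\mathbb E|\xi|\ge1/3$. If $|Y_e|\le1/6$, the positive and negative parts of $\xi$ each have mean at least $1/12$. By Cauchy–Schwarz, each sign then has probability at least $1/144$. Except with probability $2e^{-\Omega(q)}$, each sign occurs in at least $q/200$ coordinates. Cauchy–Schwarz on the coordinates that share the sign of the mean now gives $\operatorname{avg}^2\le\frac{199}{200}\operatorname{rms}^2$, so $\kappa=0$. Take a union bound over the $u^2$ cells.

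(iii) We use bit tests, as in [24]. Let $\lambda=\lceil\log_2u\rceil$, and let $p$ be the largest power of two not exceeding $1/(1200\lambda)$. In one trial, keep rows with probability $p$, pairwise independently. Independently do the same for columns, and draw a sign pair. For each of the $\lambda$ bits of the row index, probe the two halves of the kept submatrix, and guess the bit whose probe is larger in absolute value. Do the same for columns. Add the guessed cell to the list.

A heavy cell $e$ is kept with probability $p^2$. Given this, every other cell is kept with probability at most $p$. The contribution of the other cells to each of the $4\lambda$ probes thus has second moment at most $p\le36pY_e^2$. With probability at least $1-576\lambda p\ge1/2$, all these contributions are below $|Y_e|/2$ in absolute value, and the guess is $e$. Hence $O(\lambda^2L)$ trials suffice. □

**Proof of Lemma 2.** (a) Suppose $w_e^{ij}\ne0$. Then $e\in S_i\times T_j$, and by Lemma 1(ii), $e$ is heavy in one of the matrices appearing in (3). So $e$ is listed. It is also heavy in $X^{ij}$, which is a restriction of that matrix containing $e$.

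(b) Put $\pi_{ij}=\mathbb E[\kappa_e^{ij}\mid e\in S_i\times T_j]$, with $\pi_{ij}=0$ if an index is $-1$. Different levels use independent hash functions. Hence $\mathbb E[\kappa_e^{i'j'}\mid e\in S_i\times T_j]=\pi_{i'j'}$ for $i'\le i$ and $j'\le j$. The conditioning event has probability $2^{-i-j}$, so
$$\sum_{i,j}\mathbb E\,w_e^{ij}=\sum_{i,j}(\pi_{ij}-\pi_{i-1,j}-\pi_{i,j-1}+\pi_{i-1,j-1})=\pi_{LL}.$$
Given $e\in S_L\times T_L$, this rectangle equals $\{e\}$ with probability at least $1-2u2^{-L}$, and in that case $\kappa_e^{LL}=1$. Finally, $\sum_{i,j}|w_e^{ij}|\le8\cdot4^L$, so inserting $\mathbf 1_{\mathcal E}$ changes the expectation by at most $8\cdot2^{-L}$.

(c) *Step 1: smoothing.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes below $1/400$ and equals 1 from $1/100$ onward. Let $\Phi(y)=\kappa(y)\chi(\operatorname{rms}(y)^2)$.

Regard $\operatorname{rms}$ as a Euclidean norm, in which $\operatorname{avg}$ is a linear functional of norm 1. The first and second derivatives of $\operatorname{avg}^2/\operatorname{rms}^2$ have norms $O(1/\operatorname{rms})$ and $O(1/\operatorname{rms}^2)$. Thus $\Phi$ is twice continuously differentiable on $\mathbb R^q$, and $\Phi$ and its first two derivatives are bounded by absolute constants.

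Write $\langle y\rangle=\min\{1,\operatorname{rms}(y)\}$. For all $y,r,s$,
$$|\Phi(y+r)-\Phi(y)|=O(\langle r\rangle),\tag{5}$$
$$|\Phi(y+r+s)-\Phi(y+r)-\Phi(y+s)+\Phi(y)|=O(\langle r\rangle\langle s\rangle).\tag{6}$$
For (6), use the second derivative when both norms are at most 1, and use (5) twice otherwise.

*Step 2: separating row and column noise.* Fix $i,j$ and a cell $e=(a,b)$ with $X_e\ne0$. Condition on $e\in S_i\times T_j$. The row randomness (the sets $S$ and signs $\sigma$) remains independent of the column randomness (the sets $T$ and signs $\tau$). For nonnegative $i'\in\{i-1,i\}$ and $j'\in\{j-1,j\}$, write
$$\xi_e(X^{i'j'})/X_e=\mathbf 1+r_{j'}+s_{i'}+v_{i'j'}.$$
Here $r_{j'}$ comes from the other cells of row $a$, $s_{i'}$ from the other cells of column $b$, and $v_{i'j'}$ from all remaining cells. Since $\sigma(a)^2=\tau(b)^2=1$, the vectors $r$ depend only on the column randomness and the vectors $s$ only on the row randomness. The two families are therefore independent.

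Let $C_{a*}=\sum_{b'}c_{ab'}$ and $C_{*b}=\sum_{a'}c_{a'b}$. Average over the signs by (2) and Jensen's inequality, then over the sets, and apply (1):
$$\mathbb E\langle r_{j'}\rangle^2\le\mathbb E\sum_{b'\in T_{j'}\setminus\{b\}}\min\Big\{1,\frac{X_{ab'}^2}{X_e^2}\Big\}\le2^{-j'}\frac{C_{a*}}{c_e}.$$
In the same way,
$$\mathbb E\langle s_{i'}\rangle^2\le2^{-i'}\frac{C_{*b}}{c_e},\qquad\mathbb E\langle v_{i'j'}\rangle^2\le2^{-i'-j'}\frac{C}{c_e}.$$

*Step 3: the mixed difference.* Let $\Delta$ be the four-term difference in (3). On $\mathcal E$, Lemma 1(i) shows that $\xi_e(X^{i'j'})/X_e$ has root mean square at least $1/10$. Hence $\kappa_e^{i'j'}=\Phi(\mathbf 1+r_{j'}+s_{i'}+v_{i'j'})$. For $i,j\ge1$, remove the vectors $v$ by (5) and apply (6):
$$\mathbf 1_{\mathcal E}|\Delta|=O\Big(\sum_{i',j'}\langle v_{i'j'}\rangle+\big(\langle r_j\rangle+\langle r_{j-1}\rangle\big)\big(\langle s_i\rangle+\langle s_{i-1}\rangle\big)\Big).$$
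If $i=0<j$, then (5) gives this bound with the product replaced by $\langle r_j\rangle+\langle r_{j-1}\rangle$. The case $j=0<i$ is symmetric. If $i=j=0$, then $\Delta^2\le1\le C/c_e$.

Square, use the independence from Step 2, and remove the conditioning. In every case,
$$\mathbb E\big[\mathbf 1_{\mathcal E}(w_e^{ij})^2\big]=2^{i+j}\,\mathbb E\big[\mathbf 1_{\mathcal E}\Delta^2\mid e\in S_i\times T_j\big]=O\Big(\frac C{c_e}+\frac{C_{a*}C_{*b}}{c_e^2}\Big).$$
Multiply by $c_e^2$ and sum over the cells. The result is $O(C^2)$ for each pair $i,j$, because
$$\sum_eCc_e=\sum_{a,b}C_{a*}C_{*b}=C^2.$$
By (a), at most $36(L+1)^2$ weights are nonzero on $\mathcal E$. Cauchy–Schwarz now gives (c). □

**Proof of Lemma 3.** The function $G$ is a gauge because $\ln(1+x/\mu)/x$ decreases. The ratio $n_{ab}/\mu_{ab}$ is either 0 or at least $1/N$, so $\tilde\phi$ and $\phi$ agree at $X_e/\mu_e$.

For $t\ge0$ we have $\phi(t)=\int_0^t\ln(1+s)\,ds$, with an increasing concave integrand. For $-1\le t\le0$ we have $\phi(t)=\sum_{j\ge2}|t|^j/(j(j-1))\in[t^2/2,t^2]$. In both ranges,
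$$\tfrac12|t|\ln(1+|t|)\le\phi(t)\le\tfrac32|t|\ln(1+|t|).$$
Since $\mu\le\mu_e<4\mu$ and $\ln(1+x/4)\ge\frac14\ln(1+x)$, it follows that $G(X_e)/(8\Lambda)\le\gamma_e(X_e)\le G(X_e)$.

Next, $|\tilde\phi'(t)|\le\Lambda\ln(1+|t|)$ almost everywhere. Indeed, $|\tilde\phi'(t)|$ equals $\ln(1+t)$ for $t\ge0$, is at most $2|t|$ on $[-\frac12,0]$, is at most $1+\ln2N$ on $[-1,-\frac12]$, and vanishes below $-1$. Therefore
$$|\gamma_e((1+z)x)-\gamma_e(x)|\le\Lambda|zx|\ln\Big(1+\frac{(1+|z|)|x|}{\mu}\Big)\le|z|(1+|z|)\,G(x).\qquad\square$$

## 6 LOWER BOUNDS

### 6.1 Approximate Queries Require Matrix Multiplication

**Theorem 5.** *Suppose batch approximate filtering with $\epsilon=1/2$ takes time $O(n^c)$, $c\ge2$, on binary tables with at most $n$ attributes and at most $n$ records. Then $\mathsf{MM}(n,n)=\tilde O(n^c)$.*

Together with Theorem 3, this shows that the two problems have the same time exponent.

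*Proof.* We may take $n=4^r$ large. Majority votes make the filtering algorithm correct with high probability.

*Step 1: making the product small.* The desired product $AB$ is determined by its residues modulo the odd primes $p=O(\log n)$. For uniformly random matrices $U,V$ modulo $p$, use the identity [4]
$$AB=(A+U)(B+V)-(A+U)V-U(B+V)+UV.$$
Each term is a product of two independent uniform matrices. Represent residues symmetrically around zero. By Hoeffding's inequality, the corresponding integer products have entries $\tilde O(\sqrt n)$ with high probability. So we may assume that $A,B$ have integer entries of magnitude $\tilde O(1)$ and $AB$ has entries of magnitude $\tilde O(\sqrt n)$.

*Step 2: factoring an offset.* Let $E$ be any $n\times n$ integer matrix with entries $\tilde O(\sqrt n)$. We write it as a product with inner dimension $\tilde O(n)$ and integer entries $\tilde O(1)$.

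Let $H_s$ be block diagonal with Walsh–Hadamard blocks of order $4^s$, with its rows multiplied by fresh random signs, as in [2]. Then $H_sH_s^{\top}$ is $4^s$ times the identity. Set $E_r=E$. For $s=r,\dots,0$, let $Q_s$ be an independent unbiased rounding of the entries of $4^{-s}H_s^{\top}E_s$ to neighboring integers, and set $E_{s-1}=E_s-H_sQ_s$.

Each entry of $E_{s-1}$ is a signed sum of $4^s$ rounding errors, so it is $O(2^s\sqrt{\log n})$ with high probability. Thus every $E_s$ has entries $\tilde O(2^s)$. Hoeffding's inequality over the random signs then shows that $Q_s$ has entries $\tilde O(1)$. No rounding occurs at $s=0$, so $E=\sum_sH_sQ_s$. Fast transforms compute this factorization in time $\tilde O(n^2)$.

*Step 3: binary search on all entries at once.* Maintain an integer matrix $E$ and an integer $W$ such that all entries of $Y=AB+E$ lie in $[0,W]$. Start with an even $W=\tilde O(\sqrt n)$ and all entries of $E$ equal to $W/2$. The invariant keeps the entries of $E$ within $\tilde O(\sqrt n)$.

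By Step 2, $Y_{ij}=x_i\cdot y_j$ for known integer vectors of dimension $\tilde O(n)$, with entries bounded by some integer $K=\tilde O(1)$. Write twice each entry as a sum of $2K$ signs. Create one record for each coordinate and each pair of positions in $[1,2K]^2$. In that record, attribute $\alpha_i$ holds the sign of $x_i$ at the first position, and $\beta_j$ holds the sign of $y_j$ at the second. Add a negated copy of every record.

The table has $N=\tilde O(n)$ records. Its columns are balanced, and $\alpha_i,\beta_j$ have inner product $8Y_{ij}$. Hence
$$I(\alpha_i,\beta_j)=\mathcal J(8Y_{ij}/N),\qquad\mathcal J(\rho)=\sum_{t\ge1}\frac{\rho^{2t}}{2t(2t-1)}.$$
Filter at a threshold within 1% of $\eta_0=\mathcal J(4W/N)$. The ratio $\mathcal J(\rho)/\rho^2$ increases on $(0,1]$. So $Y_{ij}<0.35W$ implies a score at most $0.49\eta_0$, and $Y_{ij}\ge0.65W$ implies a score at least $1.69\eta_0$.

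Reported pairs therefore have $Y_{ij}\ge0.35W$, and the others have $Y_{ij}<0.65W$. Subtract $\lceil0.35W\rceil$ from the reported entries of $E$, and replace $W$ by $\lfloor0.65W\rfloor$. This preserves the invariant. After $O(\log n)$ rounds, $W=0$ and $AB=-E$. □

**The number of covariances.** Theorem 2 needs $m=\Omega(\epsilon^{-2}/\log(1/\epsilon))$. Let two parties hold $x,y\in\{0,1\}^n$. The first creates the records $(2i-1,x_i)$ and $(2i,1-x_i)$ for all $i$, and the second does the same with $y$. In the combined table the value counts are fixed, and $I=(1-d_H(x,y)/n)\ln2$, where $d_H$ is Hamming distance. Each covariance costs $O(\log n)$ bits to communicate. Distinguishing $d_H\le n/2-\sqrt n$ from $d_H\ge n/2+\sqrt n$ needs $\Omega(n)$ bits [9], and a relative error $\epsilon=1/(2\sqrt n)$ suffices to do so.

### 6.2 Exact Queries Require Cubic Time

We use a standard consequence of SETH for randomized algorithms [15, 30].

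> For all constants $\nu\ge0$ and $\delta>0$, there is a $c$ such that the following problem has no $O(n^{2+\nu-\delta})$-time algorithm. Given $A,B,Z\subseteq\{0,1\}^d$ with $|A|=|B|=n$, $|Z|=\lceil n^\nu\rceil$ and $d=\lceil c\log n\rceil$, decide whether $a\wedge b\wedge z=0$ for some $a\in A$, $b\in B$, $z\in Z$.

The difficulty is that non-orthogonal triples also contribute to mutual information, by varying amounts. The next lemma makes those amounts equal. Let $D\ge2$ be even, and let $|\cdot|$ denote Hamming weight. For $\Psi:\{0,\dots,D\}\to\mathbb R$, put
$$\Sigma(\Psi)=\sum_j\binom Dj\Psi(j),\qquad\theta(\Psi)=\sum_j(-1)^j\binom Dj\Psi(j).$$

**Lemma 4.** *For every $v\in\{0,1\}^D$,*
$$\sum_{\rho\in\{0,1\}^D}\ \sum_{\substack{w\in\{0,1\}^D\\|w|\text{ even}}}\Psi\big(|w\oplus(\rho\wedge v)|\big)=2^{D-1}\big(\Sigma(\Psi)+\theta(\Psi)\,\mathbf 1[v=0]\big).$$
*For $x\ge0$, the functions $j\mapsto\ell(x+j)$ and $j\mapsto\ell(x+D-j)$ have the same positive value of $\theta$. For $x=0$ this value is at least $2^{-O(D)}$.*

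*Proof.* The inner sum ranges over all vectors with the parity of $\rho\wedge v$. It equals $(\Sigma+\theta)/2$ for even parity and $(\Sigma-\theta)/2$ for odd parity. The parity is always even if $v=0$. Otherwise it is even for exactly half of the $\rho$.

Since $D$ is even, $\theta$ is the $D$-th forward difference and is invariant under $j\mapsto D-j$. By the mean value theorem for differences, $\theta(\ell(x+\cdot))=\ell^{(D)}(y)=(D-2)!/y^{D-1}$ for some $y\in(x,x+D)$. Both remaining claims follow. □

**Theorem 6.** *Assume SETH, and fix $\nu,\delta>0$. Consider tables with $h$ attributes, at most $h^\nu$ records, and support sizes at most $h^{\nu/2}$. None of the following can be computed in time $O(h^{2+\nu-\delta})$:*

1. *the answer to a batch exact top-1 query or a batch exact filtering query;*
2. *a Chow–Liu tree;*
3. *all values $I(\alpha,\beta)$ with relative error $h^{-\nu}$;*
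4. *all values $u_{\alpha,\beta}$ exactly.*

*Proof.* We may assume $\delta<\min\{1,\nu\}$. Take an instance with $|Z|=\lceil n^{\nu'}\rceil$, where $\nu'=\nu-\delta/2$. Let $D$ be the smallest even integer at least $\sqrt d$, so that $2^{O(D)}=n^{o(1)}$. Pad each vector with zeros and split it into $D$ chunks of $D$ bits, written $a^{(1)},\dots,a^{(D)}$. The table has an attribute $\alpha_a$ for each $a\in A$ and an attribute $\beta_b$ for each $b\in B$.

*Main part.* Create one group of records for each triple $(z,\rho,w)$, where $z\in Z$ and $\rho,w$ are as in Lemma 4. If there are $Q$ groups, name them by distinct pairs $(q_1,q_2)\in[1,\lceil\sqrt Q\rceil]^2$. Each group contains the $2P$ records $(i,s,o)\in[1,D]\times\{0,1\}^D\times\{0,1\}$, where $P=D2^D$. On such a record,
$$\alpha_a=\big(q_1,\ \mathbf 1[o=0,\ s=a^{(i)}]\big),$$
$$\beta_b=\big(q_2,\ o\oplus w_i\oplus(\rho_i\cdot\mathbf 1[s\wedge b^{(i)}\wedge z^{(i)}\ne0])\big).$$
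Within a group, the bit of $\alpha_a$ equals 1 on $D$ records, and the bit of $\beta_b$ equals 1 on $P$ records. So the value counts do not depend on $a$ or $b$.

Put $v_i=\mathbf 1[a^{(i)}\wedge b^{(i)}\wedge z^{(i)}\ne0]$. Both bits equal 1 on exactly $j=|w\oplus(\rho\wedge v)|$ records of the group. A joint value of the two attributes determines the group. The group's contribution to the first sum in Definition 1 is therefore
$$\Psi(j)=\ell(j)+\ell(D-j)+\ell(P-j)+\ell(P-D+j).$$
By Lemma 4, $\theta(\Psi)\ge n^{-o(1)}$. Also by that lemma, the total over all groups is a constant plus $2^{D-1}\theta(\Psi)\,\mathrm{cnt}(a,b)$, where $\mathrm{cnt}(a,b)$ counts the $z\in Z$ with $a\wedge b\wedge z=0$.

*Second part.* We now ensure that the best partner of $\alpha_a$ is some $\beta_b$. Let $N_0$ be the number of records so far, $R=\lceil N_0\ln N_0\rceil$ and $\lambda=\lceil\log_2n\rceil$. Give each $a$ a codeword consisting of a zero, its $\lambda$-bit index in $A$, and the complement of that index.

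For each of the $2\lambda+1$ positions, add $R$ records, using values that do not occur in the main part. On these records, every $\beta_b$ equals the position, and $\alpha_a$ equals its codeword bit at that position.

On the new records $\beta_b$ determines $\alpha_a$, so $N\cdot H(\alpha_a\mid\beta_b)\le N_0\ln N_0\le R$. For $a'\ne a$, consider the new records with $\alpha_{a'}=0$. At least $R$ of them have $\alpha_a=0$, and at least $R$ have $\alpha_a=1$. Hence $N\cdot H(\alpha_a\mid\alpha_{a'})\ge2R\ln2>R$.

All codewords have equal weight. In the full table, for an explicit constant $I_0$ and all $a'\neq a$, we thus have
$$I(\alpha_a,\beta_b)=I_0+\frac{2^{D-1}\theta(\Psi)}N\,\mathrm{cnt}(a,b)\ >\ I(\alpha_a,\alpha_{a'}).\tag{7}$$

*Deciding the instance.* The table has $h=2n$ attributes, $N=n^{\nu'+o(1)}$ records, and support sizes $n^{\nu'/2+o(1)}$. It is built in time $n^{1+\nu'+o(1)}$. Each listed output decides the instance:

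1. By (7), a top-1 answer for $\alpha_a$ maximizes $\mathrm{cnt}(a,\cdot)$. We test these $n$ pairs directly. For filtering, place the threshold between the two smallest possible values of $I(\alpha_a,\beta_b)$.
2. A maximum spanning tree contains a heaviest edge at every vertex, so it suffices to test its edges.
3. The step in (7) is at least $n^{-\nu'-o(1)}$, and scores are at most $\ln N$. Relative error $h^{-\nu}$ therefore reveals $\mathrm{cnt}$.
4. Replace $\ell(x)$ by $\mathbf 1[x>0]$ in $\Psi$. Then $\theta(\Psi)=-2$, so $u_{\alpha_a,\beta_b}$ equals an explicit constant minus $2^D\mathrm{cnt}(a,b)$.

In each case the total time would be $O(n^{2+\nu'-\delta/2})$, contradicting SETH. □

Taking $\nu=1$ gives the cubic bound in Table 1. Part 4 gives a formal basis for Chen and Wang's remark that precomputing all joint support sizes is impractical. Theorem 3 shows that approximating them is much cheaper.

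Part 3 limits the dependence on $\epsilon$. Since $\mathsf{MM}(h,h^{0.1})=h^{2+o(1)}$ [12], under SETH the factor $\epsilon^{-2}$ in Theorem 3 cannot be replaced by $\epsilon^{-c}$ for any $c<1$.

**Theorem 7.** *Assume SETH, and fix $\delta>0$. For relations of total size $n$, the value $I(\alpha,\beta)$ over $R_1(\alpha,\zeta)\bowtie R_2(\zeta,\beta)$ cannot be computed with relative error $n^{-3}$ in time $O(n^{2-\delta})$.*

*Proof.* Use the hypothesis with $\nu=0$, absorbing the single vector $z$ into the vectors of $B$. With chunks as above, let $R_1$ contain all tuples $(a,(i,a^{(i)}))$. Let $R_2$ contain $((i,s),(b,\rho,w))$ whenever $|w|$ is even and
$$w_i\oplus(\rho_i\cdot\mathbf 1[s\wedge b^{(i)}\ne0])=1.$$
Both relations have size $n^{1+o(1)}$, and the join has at most $n^{2+o(1)}$ records.

The joint value $(a,(b,\rho,w))$ occurs $|w\oplus(\rho\wedge v)|$ times, where $v_i=\mathbf 1[a^{(i)}\wedge b^{(i)}\ne0]$. By Lemma 4, the first sum in Definition 1 is an explicit constant plus $2^{D-1}\theta(\ell)$ times the number of orthogonal pairs. The other terms depend only on value counts and take time $n^{1+o(1)}$ to compute. Relative error $n^{-3}$ determines $N\cdot I$ within $n^{-1+o(1)}$, which reveals the number of orthogonal pairs. □

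## 7 RELATED WORK

The closest techniques come from measuring independence in data streams. Indyk and McGregor [16] introduced products of sign sketches for the $\ell_2$ distance between a joint distribution and the product of its marginals. They also gave an additive approximation of mutual information, and showed that relative error is impossible in one pass with polylogarithmic space. Theorem 2 avoids that bound because its functions depend on the value counts.

Braverman and Ostrovsky [6] obtained relative error for the $\ell_1$ distance. Braverman, Roytman and Vorsanger [8] reduced the space to $\tilde O(\epsilon^{-7})$ and gave a framework for subadditive entrywise functions. Li, Woodruff and Yasuda [20] gave tensor-product sketches of size polynomial in $\epsilon^{-1}\log u$, covering measures such as the Huber loss.

The summands in (4) are asymmetric and vary from cell to cell, and we know of no earlier relative-error result of this kind for them. Adapting [20] to our blocks may well give a version of Theorem 2 with a higher power of $1/\epsilon$. Theorem 1 attains the optimal power. It also improves the two-variable streaming problem itself. With $G(x)=\gamma_e(x)=|x|$ and three counters per probe, it approximates the $\ell_1$ distance from independence in one pass with $\tilde O(\epsilon^{-2})$ bits.

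Geometric subsampling is due to Indyk and Woodruff [17], and telescoping across its levels appears in [7]. The mixed differences in (3) follow the idea of multi-index Monte Carlo [14]. Averaging over $\rho$ in Lemma 4 is the random-parity device of Razborov [26].

Other fast methods make assumptions or solve different problems. Meilă [22] accelerates the Chow–Liu algorithm on sparse data. Valiant [28] finds unusually correlated pairs of binary attributes by fast matrix multiplication. F-IVM [19] maintains exact mutual information over joins, and Santos, Korn and Freire [27] estimate it across tables from samples.

## 8 CONCLUSION

Once a relative error is allowed, large supports and small scores cost only polylogarithmic factors in computing all pairwise mutual information. On square tables, approximate filtering for all targets has the same exponent as matrix multiplication. Under SETH, the exact queries admit no polynomial improvement over scanning every pair. Two questions remain open: the best power of $1/\epsilon$ in the running time, which lies between 1 and 2 under SETH, and whether the logarithmic factors can be made small enough for practical use.
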